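\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\overline{#1}}

\begin{document}

\title{Nesterov's Method Needs One Third of the Coordinates:\\
Exact Thresholds for Momentum With Block Updating\\
and/or Approximate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much randomness the classical momentum
methods can tolerate when the momentum tends to one.
Let the stochastic gradient be unbiased, with mean square equal to $s$ times
the squared norm of the gradient.
Thus $s=1/\rho$ if each coordinate is used with probability $\rho$, and $s=d$
for simultaneous perturbation (SPSA) in dimension $d$.
We prove the following.
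(i) If $s<3$, Nesterov's method retains its $O(t^{-2})$ rate, with high
probability, on convex functions with a Lipschitz Hessian.
The resulting condition $\rho>1/3$ is sharp.
(ii) With no assumption on the Hessian, the known sufficient condition $s<2$
is sharp.
(iii) For small step sizes, $s=3$ separates convergence from divergence in the
mean on \emph{each} function in a large class of possibly nonconvex
Polyak-{\L}ojasiewicz functions.
(iv) With SPSA, the iterates diverge exponentially, almost surely, on each such
function if $d\ge7$. For quadratics the least such dimension is exactly four.
(v) The Heavy Ball method tolerates no block updating at all.
For every $\rho<1$ and every step size, it diverges almost surely from almost
every initial state, on every function with nondegenerate stationary points and
a gradient that grows at least linearly.
\end{abstract}

\section{Introduction}

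Tadipatri and Vidyasagar \cite{TV} proved that the Stochastic Heavy Ball (SHB)
method with a fixed momentum coefficient converges almost surely, even if the
gradient is estimated from two function values and only a random block of its
components is used.
In their experiments, Nesterov's Accelerated Gradient (NAG) method, whose
momentum tends to one, diverged almost at once with such estimates.
They asked for a theoretical explanation.

The question matters because momentum close to one is what produces
acceleration.
We show that the observed divergence is a general phenomenon, which a smaller
step size does not cure, and we find exactly where it sets in.
The mechanism is an energy balance.
At each step, sampling adds energy $\frac12(s-1)\alpha\|\nabla J\|^2$ on average,
where $\alpha$ is the step size and $J$ is the objective.
The look-ahead of NAG removes $\alpha\|\nabla J\|^2$, while SHB has no such loss.
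Neither $\alpha$ nor $J$ affects the sign of the difference.

\subsection{Literature Review}

The two methods are due to Polyak \cite{Polyak} and Nesterov \cite{Nes83}, and
SPSA is due to Spall \cite{Spall}.
Acceleration is possible for every $s$ if the algorithm is modified by
introducing a second step size \cite{Nes12,NS,VBS,GSW}.
Our subject is the unmodified methods.

The closest work is that of Gupta, Siegel and Wojtowytsch \cite{GSW}.
They prove that NAG, with a suitably reduced step size, has expected error
$O(t^{-2})$ on all smooth convex functions if $s<2$.
For block updating this means $\rho>1/2$.

The negative results known to us for noise of this kind concern quadratic
objectives.
Failure to accelerate on least squares problems is shown in \cite{Kidambi,LB},
and divergence on a finite sum of quadratics in \cite{AR}.
For quadratics the second moments obey a linear recursion, which yields
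mean-square stability conditions; see \cite{VKY,Morwani}, and \cite{Song} for
zeroth-order methods.
In that setting it is known that SHB becomes unstable in mean square as the
momentum tends to one \cite{VKY,Yarotsky}.
Such recursions are not available for general functions.
Moreover, they do not settle the behavior of sample paths.
Indeed, we give examples where the mean error diverges while almost every path
converges.

Several of our tools have earlier sources.
Theorem \ref{thm:acc} starts from the Lyapunov functions of \cite{SBC,CD}.
The damping caused by the look-ahead is identified in \cite{Shi}.
Modified energies are standard for the Verlet integrator, and are applied to the
deterministic Heavy Ball method in \cite{Verlet}.
Section \ref{sec:each} follows the idea of stochastic averaging \cite{Khas}.
For a scalar quadratic, it is essentially the weak-disorder expansion of a
Lyapunov exponent \cite{PF}.
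Theorem \ref{thm:hb} is a nonlinear analog of Furstenberg's theorem on random
matrix products \cite{Furst}.
Its proof combines his use of unitary operators with a two-shear argument like
the one behind the Margulis-Gabber-Galil expanders \cite{GG}.

\subsection{Contributions of the Paper}

\begin{itemize}
\item We extend the $O(t^{-2})$ rate of NAG from $s<2$ to $s<3$ when the Hessian
is Lipschitz (Theorem \ref{thm:acc}).
We show that both numbers are sharp in their respective settings
(Theorem \ref{thm:two} and Corollary \ref{cor:third}).
\item We show that $s=3$ is the stability threshold of each individual function
in a large nonconvex class (Theorem \ref{thm:mean}).
\item We prove almost sure divergence of NAG under SPSA and under block updating,
with constants that are exact for quadratics (Theorem \ref{thm:as}).
It follows that, for $d\ge4$ and small steps, NAG with SPSA converges with
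probability zero to any nondegenerate local minimum of any smooth function.
\item We give two divergence theorems that hold for all step sizes
(Theorems \ref{thm:four} and \ref{thm:hb}).
The one for SHB needs neither convexity nor a Lipschitz gradient.
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:setup} contains the setting.
Section \ref{sec:acc} treats acceleration, and Section \ref{sec:each} treats
stability on an individual function.
Section \ref{sec:all} deals with arbitrary step sizes.
Section \ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:setup}

\subsection{Algorithms and Types of Updating Considered}

We study the iteration
\begin{equation}\label{eq:alg}
y_t=\theta_t+\nu\mu_t(\theta_t-\theta_{t-1}),\qquad
\theta_{t+1}=\theta_t+\mu_t(\theta_t-\theta_{t-1})-\alpha h_{t+1},
\end{equation}
where $h_{t+1}$ is an estimate of $g_t:=\nabla J(y_t)$.
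The look-ahead $\nu\ge0$ equals $0$ for SHB and $1$ for NAG.
The coefficients $\mu_t\in(0,1]$ are deterministic.
If $\theta_{-1}=\theta_0$ then $\mu_0$ is irrelevant, so the schedule
$\mu_t=t/(t+r)$ is covered.
With $w_t:=\mu_t(\theta_t-\theta_{t-1})$, NAG becomes
\begin{equation}\label{eq:nag}
w_{t+1}=\mu_{t+1}(w_t-\alpha h_{t+1}),\qquad
y_{t+1}=y_t-\alpha h_{t+1}+w_{t+1}.
\end{equation}

The state is $X_t:=(\theta_{t-1},\theta_t)$, and $X_0\neq0$ is deterministic.
We say that the iterates \textbf{explode} if
$\liminf_t t^{-1}\log\|X_t\|>0$.
The symbol $E_t$ denotes expectation conditioned on the history up to time $t$,
and $c,C$ are positive constants that may change from line to line.

Unless stated otherwise, $h_{t+1}=Q_{t+1}g_t$.
Here the matrices $Q_t$ are i.i.d.\ and independent of the past, take finitely
many values, and satisfy
\begin{equation}\label{eq:Q}
E(Q)=I,\qquad E(Q^\top Q)=sI .
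\end{equation}
This covers the updating schemes of \cite{TV}:
\begin{itemize}
\item \textbf{Bernoulli updating:} $Q=\rho^{-1}\mathrm{diag}(b_1,\dots,b_d)$,
with independent $b_i\in\{0,1\}$ of mean $\rho$. Here $s=1/\rho$.
\item \textbf{Coordinate updating:} $Q$ is the average of $N$ independent matrices
$d\,e_ie_i^\top$, with $i$ uniform. Here $s=1+(d-1)/N$.
\item \textbf{SPSA:} $Q=\Delta\Delta^\top$, with $\Delta$ uniform on
$\{-1,1\}^d$. Here $s=d$.
If an independent Bernoulli matrix (a ``mask'') is applied afterwards, then
$s=d/\rho$.
\end{itemize}
The two-point estimate $\Delta[J(y+\eta\Delta)-J(y-\eta\Delta)]/(2\eta)$ equals
$\Delta\Delta^\top\nabla J(y)$ if $J$ is quadratic, and differs from it by
$O(\eta)$ in general.
Corollary \ref{cor:err} accounts for this difference and for measurement errors.

\subsection{Standing Assumptions and Their Significance}

Except where other hypotheses are given, we assume:
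\begin{itemize}
\item[(S)] $\nabla J$ is $L$-Lipschitz, and $J$ has minimum value $0$,
attained at the origin.
\end{itemize}
It follows that $\|\nabla J\|^2\le2LJ$.
Also, if $\alpha\nu L\max\|Q\|\le1/2$, then solving \eqref{eq:alg} for
$\mu_t(\theta_t-\theta_{t-1})$ gives the first of the bounds
\begin{equation}\label{eq:inj}
c\mu_t\|X_t\|\le\|X_{t+1}\|\le C\|X_t\| .
\end{equation}
Both bounds use only $\|\nabla J(\theta)\|\le L\|\theta\|$.
Some results require two more properties.
\begin{itemize}
\item[(PL)] The minimizer is unique, and $\|\nabla J\|^2\ge2mJ$ for some $m>0$.
\item[(BV)] There is $V<\infty$ such that, for every point $a$ and unit vector $v$,
the second derivative of $r\mapsto J(a+rv)$ agrees almost everywhere with a
function of total variation at most $V$ on $\R$.
\end{itemize}
Property (PL) implies $J(\theta)\ge\frac m2\|\theta\|^2$ \cite{KNS}, and hence
$\|\nabla J(\theta)\|\ge m\|\theta\|$.
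Thus $\|X_t\|^2$ is comparable to $J(\theta_{t-1})+J(\theta_t)$.

Property (BV) holds whenever $J$ satisfies (S) and is definable in an o-minimal
structure.
In that case the second derivative along a line is bounded by $L$, and has a
uniformly bounded number of monotone pieces \cite{DM}.
This includes all semi-algebraic functions, and those built from them using
$\exp$ and $\log$, such as regularized Huber, logistic and softmax losses.

The main technical issue is the error of the trapezoidal rule,
\[
e(a,b):=J(b)-J(a)-\tfrac12\ip{\nabla J(a)+\nabla J(b)}{b-a}.
\]

\begin{lemma}\label{lem:trap}
\begin{enumerate}
\item If $\nabla^2J$ is $M$-Lipschitz, then $|e(a,b)|\le M\|b-a\|^3$.
\item Under (BV), $\sum_{k\ge0}|e(a+kv,a+(k+1)v)|\le V\|v\|^2$ for all $a,v$.
\item $|e(a,b)-e(a',b')|\le
L(\|b-a\|+\|b'-a'\|)(\|a-a'\|+\|b-b'\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi(r)=J(a+r(b-a))$, then $e(a,b)=\int_0^1(\frac12-r)\phi''(r)\,dr$.
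This is bounded by the oscillation of $\phi''$ on $[0,1]$, which gives Items 1 and 2.
Next, $e(a,b)$ is the inner product of $b-a$ with the vector
\[
\int_0^1\nabla J(a+r(b-a))\,dr-\tfrac12(\nabla J(a)+\nabla J(b)).
\]
This vector has norm at most $L\|b-a\|$, and is $L$-Lipschitz in each of $a$ and
$b$. Item 3 follows.
\end{proof}

\section{Thresholds for Acceleration}\label{sec:acc}

In this section the stochastic gradient need not have the form $Q_{t+1}g_t$.

\subsection{Acceleration When $s<3$}

\begin{theorem}\label{thm:acc}
Suppose $J$ is convex, satisfies (S), and has an $M$-Lipschitz Hessian.
Suppose
\[
E_t(h_{t+1})=g_t,\qquad E_t\|h_{t+1}\|^2\le s\|g_t\|^2,\qquad
\|h_{t+1}\|\le B\|g_t\|,
\]
with $s<3$.
Run NAG from $\theta_{-1}=\theta_0$ with $\mu_t=t/(t+r)$, where $r>3$.
There are $c,C>0$, depending only on $s,B,r$, with the following property.
If $\delta\in(0,1)$ and
$\alpha\le c\min\{1/L,\sqrt\delta/(M\|\theta_0\|)\}$, then with probability at
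least $1-\delta$,
\[
J(\theta_t)\le\frac{C\|\theta_0\|^2}{\delta\alpha t^2}\quad\text{for all }t\ge1 .
\]
If $M=0$, then also $E\,J(\theta_t)\le C\|\theta_0\|^2/(\alpha t^2)$.
\end{theorem}

For Bernoulli updating with $\rho>1/3$ we can take $s=B=1/\rho$, so the constants
do not depend on the dimension.

\begin{proof}
The usual proof bounds $J(y_{t+1})-J(y_t)$ by convexity.
We use almost the trapezoidal rule instead, and absorb its error in the friction
supplied by $r>3$.

Fix $\omega\in(0,1)$ with $b:=\omega(r-1)>2$, and $\vartheta\in(0,1/2)$ with
$1+\vartheta>s/2$.
Write $h=h_{t+1}$, $\mu=\mu_{t+1}$, $\varepsilon=\sqrt{\alpha L}\le1$, and
\[
a_t=t+r,\quad p_t=a_tw_t,\quad z_t=(r-1)\theta_t+p_t,\quad
D_t=a_t\big(\alpha J(y_t)+\|w_t\|^2\big).
\]
From $\|g_t\|^2\le2LJ(y_t)$ we get
\begin{equation}\label{eq:small}
a_t\alpha^2\|g_t\|^2\le2\varepsilon^2D_t,\qquad
a_t\alpha\|g_t\|\|w_t\|\le\varepsilon D_t .
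\end{equation}

First let $K_t=\frac\omega2\|z_t\|^2+\frac{1-\omega}2\|p_t\|^2$.
We have $z_{t+1}=z_t-\alpha a_th$ and $p_{t+1}=(t+1)(w_t-\alpha h)$.
Since $a_t^2-(t+1)^2\ge2a_t$,
\[
\|p_{t+1}\|^2\le\|p_t-\alpha a_th\|^2-2a_t\|w_t-\alpha h\|^2 .
\]
Moreover $\omega z_t+(1-\omega)p_t=by_t+(a_t-b)w_t$, and
$\ip{g_t}{y_t}\ge J(y_t)$.
Hence, by Jensen's inequality and \eqref{eq:small},
\begin{equation}\label{eq:K}
\begin{split}
E_tK_{t+1}-K_t\le{}&-b\alpha a_tJ(y_t)-(1-\omega)a_t\|w_t\|^2
-\alpha a_t^2\ip{g_t}{w_t}\\
&+\tfrac s2\alpha^2a_t^2\|g_t\|^2+C\varepsilon D_t .
\end{split}
\end{equation}

Next let $P_t=J(y_t)-(1-\vartheta)\ip{g_t}{w_t}$ and $e_t=e(y_t,y_{t+1})$.
By \eqref{eq:nag}, the step $v=y_{t+1}-y_t$ equals both $w_{t+1}-\alpha h$ and
$\mu w_t-(1+\mu)\alpha h$.
By the definition of $e_t$,
\[
J(y_{t+1})-J(y_t)=(1-\vartheta)\ip{g_{t+1}}v+\vartheta\ip{g_t}v
-(\tfrac12-\vartheta)\ip{g_{t+1}-g_t}v+e_t .
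\]
Insert the two expressions for $v$ in the first two terms, respectively.
Cocoercivity gives $\ip{g_{t+1}-g_t}v\ge\|g_{t+1}-g_t\|^2/L$, so that
\[
-(1-\vartheta)\alpha\ip{g_{t+1}-g_t}h-(\tfrac12-\vartheta)\ip{g_{t+1}-g_t}v
\le C\alpha^2L\|h\|^2 .
\]
Therefore
\[
E_tP_{t+1}-P_t\le(1-\vartheta+\vartheta\mu)\ip{g_t}{w_t}
-(1+\vartheta\mu-C\varepsilon^2)\alpha\|g_t\|^2+E_t|e_t| .
\]
Put $A_t=a_t(a_t-1)$ and $U_t=K_t+\alpha A_tP_t$.
Then $A_{t+1}-A_t=2a_t$, and both $A_{t+1}$ and $\mu A_{t+1}$ equal $a_t^2+O(a_t)$.
Combine the last display with \eqref{eq:K}, and bound the $O(a_t)$ terms by
\eqref{eq:small}.
The terms $\alpha a_t^2\ip{g_t}{w_t}$ cancel.
With $c_0=\min\{b-2,1-\omega\}$, what remains is
\[
E_tU_{t+1}-U_t\le-(c_0-C\varepsilon)D_t
-\big(1+\vartheta-\tfrac s2-C\varepsilon^2\big)\alpha^2a_t^2\|g_t\|^2
+2\alpha a_t^2E_t|e_t| .
\]

For small $\varepsilon$, \eqref{eq:small} shows that $U_t\ge ca_tD_t$.
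Also $a_t\|v\|^2\le CD_t$.
So Lemma \ref{lem:trap} gives
$\alpha a_t^2|e_t|\le C\alpha M\sqrt{U_t}\,D_t$.
Thus $E_tU_{t+1}\le U_t$ whenever $\varepsilon$ and $\alpha M\sqrt{U_t}$ are below
a fixed constant.

Now $U_0\le C_0\|\theta_0\|^2$ for a constant $C_0$.
Under the stated bound on $\alpha$, the process $U_t$, stopped when it first
exceeds $C_0\|\theta_0\|^2/\delta$, is a nonnegative supermartingale.
By the maximal inequality it is stopped with probability at most $\delta$.
If $M=0$, no stopping is needed.
Both claims now follow from $J(\theta_{t+1})\le CJ(y_t)\le CU_t/(\alpha a_t^2)$.
\end{proof}

\subsection{The Threshold Without a Lipschitz Hessian}

The next theorem shows that the constant $2$ of \cite{GSW} is the best possible
for the class of all smooth convex functions.

\begin{theorem}\label{thm:two}
Let $s>2$, $L>0$, $\alpha>0$ and $\mu_t\to1$.
There exist a convex function $J$ on $\ell_2$ satisfying (S), a starting point
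$\theta_{-1}=\theta_0$, and an unbiased stochastic gradient with
$\|h_{t+1}\|^2\le s\|g_t\|^2$, such that for NAG the quantity
$\max_{t\le T}J(\theta_t)$ grows exponentially in $T$ on every sample path.
The first $T$ iterations involve only $O(T)$ coordinates.
\end{theorem}

\begin{proof}
We send the iterates against a sequence of walls, placed so that each collision
loses only about half of the usual amount of energy.

Decreasing $L$ strengthens the claim, so assume $\alpha L\le1/4$.
Put $\ell=L/14$ and $\lambda=1/(\alpha\ell)>1$.
Fix $\epsilon>0$ with $\Theta:=(1-\epsilon)^3(s-1)>1$.
A \emph{wall} through $\bar y$ with unit normal $n$ is a function
$\psi(\ip n{y-\bar y})$, where $\psi(0)=0$ and
$\psi'(x)=\min\{\ell\max(x,0),G\}$ for some $G>0$.
It is \emph{inactive} at $y$ if $\ip n{y-\bar y}\le0$.

\emph{Step 1: one collision.}
Apply \eqref{eq:nag} to $\psi$, with exact gradients, $\mu_t\equiv1$, $y_0=0$ and
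$w_0=1$.
For an integer $N$, take $\alpha G=\gamma:=2N/(N^2+N+2\lambda-2)$.
As long as the gradient equals $G$ at $y_1,\dots,y_{k-1}$, we have
\[
w_k=1-(k-1)\gamma,\qquad y_k=k-\tfrac\gamma2(k-1)(k+2).
\]
The second expression is concave in $k$, and equals $\gamma\lambda=G/\ell$ at $k=N$.
Note also that $(N+1)\gamma<2$ and $N\gamma\to2$.
So for large $N$ we have $y_k>G/\ell$ for $1\le k<N$, $y_{N+1}<0$, and
$-1<w_{N+1}<0$, and all $N+1$ increments of $y$ exceed $-1$.
Moreover
\[
\alpha^2\sum_{k=1}^Ng_k^2=N\gamma^2
=\frac N{N+2\lambda-2}(1-w_{N+1}^2)>(1-\epsilon)(1-w_{N+1}^2).
\]
Fix such an $N$.

Now take any state $(y,w)$ with $w=\|w\|u\ne0$, and a unit vector $e\perp u$.
Place a wall through $y$ with normal $(u-e)/\sqrt2$.
Along the normal the motion is the one above, with it and $G$ scaled by
$\|w\|/\sqrt2$.
Along $(u+e)/\sqrt2$ the motion is free.
If $w'$ is the value of $w$ after $N+1$ steps, then:
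\begin{itemize}
\item[(a)] Each increment of $y$ is a nonnegative combination of $u$ and $e$,
the wall is inactive at the final point, and $w'/\|w'\|=au+be$ with $0<a<b$.
\item[(b)] $\|w'\|\le(1-c)\|w\|$ and
$\alpha^2\sum\|g_k\|^2\ge(1-\epsilon)(\|w\|^2-\|w'\|^2)$.
\end{itemize}
These statements remain true for momenta sufficiently close to one, if $G$ is
determined by the linear equation $y_N=G/\ell$.
Indeed, the strict inequalities persist by continuity.
The only other one is that the normal increment is at most the tangential one,
and this holds for all momenta because $\psi'\ge0$.

\emph{Step 2: a chain of collisions.}
Fix $k$ with $(1-c)^{2k}\le\epsilon$.
Start with $y$ and $w$ equal to positive multiples of a basis vector $e_0$.
Perform $k$ successive collisions, using new basis vectors $e_1,\dots,e_k$ for $e$.
Wall $j$ has normal $n_j=(u_{j-1}-e_j)/\sqrt2$, where $u_j$ is the direction of
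$w$ after $j$ collisions.

The walls do not interfere with one another.
By (a), all coordinates of $y$ are nondecreasing, and $u_{j-1}$ has nonnegative
coordinates.
So wall $j$ is inactive at the origin and at all points visited before its
collision.
After its collision, each increment is a nonnegative multiple of $u_j$ plus a
vector orthogonal to $n_j$.
Since $\ip{n_j}{u_j}<0$, the wall then stays inactive.

Build a mirror-image chain from $-e_0$ and $k$ further basis vectors.
Each chain is inactive along the trajectory of the other, because its normals
have nonpositive inner products with the points of that trajectory.
Let $f$ be the sum of all $2k$ walls.
Since $0\le\ip{u_i}{u_j}\le2^{-|i-j|/2}$, the Gram matrix of the $u_j$ has norm
less than $6$.
Hence
$\sum n_jn_j^\top\preceq\sum(u_{j-1}u_{j-1}^\top+e_je_j^\top)\preceq7I$.
So $f$ is convex, $f\ge f(0)=0$, and $\nabla f$ is $L$-Lipschitz.
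By (b), starting from $\pm(y,w)$, the next $n=k(N+1)$ gradients satisfy
$\alpha^2\sum\|g\|^2\ge(1-\epsilon)^2\|w\|^2$.

\emph{Step 3: the function.}
Choose $t_0$ beyond which Step 1 applies and $\mu_t^2\ge1-\epsilon$.
Let $J$ be the sum of $Lx^2/2$ on one coordinate $x$, and of functions $f_t$,
$t\ge t_0$, on separate blocks of $2k+1$ coordinates.
Start from $x=1$, with all other coordinates zero.
Use exact gradients before time $t_0$, and afterwards use
\[
h_{t+1}=g_t\pm\sqrt{s-1}\,\|g_t\|\,e_0^{(t)}.
\]
Here the signs are independent and fair, and $e_0^{(t)}$ is the first basis vector
of block $t$.
That block rests at the origin until it receives this kick, so
$\|h_{t+1}\|^2=s\|g_t\|^2$.
Let $f_t$ be the function of Step 2 for the state produced by the kick, or
$f_t=0$ if $g_t=0$.
This is a valid inductive definition, because $\|g_t\|$ depends only on $x$ and
the earlier blocks, and not on the signs.

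Block $t$ contributes at least $\Theta\|g_t\|^2$ to
$\sum_{j=1}^n\|g_{t+j}\|^2$.
So $S_T=\sum_{t=t_0}^T\|g_t\|^2$ satisfies $S_{T+n}\ge\Theta S_T$.
By \eqref{eq:nag} and \eqref{eq:inj}, the $x$-coordinate of $y_t$ cannot vanish
twice in a row, so $S_{t_0+1}>0$.
Hence $S_T$ grows exponentially.
Finally, convexity gives
$J(\theta_{t+1})\ge J(y_t)-\alpha\|g_t\|^2\ge\|g_t\|^2/(4L)$.
\end{proof}

\section{Thresholds for an Individual Function}\label{sec:each}

Throughout this section, $\mu_t\to1$ and $h_{t+1}=Q_{t+1}g_t$ with \eqref{eq:Q}.
Except in Corollary \ref{cor:local}, $J$ satisfies (S), (PL) and (BV).

\subsection{Preliminaries}

Let $\beta=\sqrt\alpha$.
For a state $X=(\theta',\theta)$, put $u=(\theta-\theta')/\beta$ and
$y=\theta+\nu\beta u$, and define
\[
H(X)=J(y)+\tfrac12\|u\|^2,\qquad
W(X)=H(X)-\tfrac\beta2\ip{\nabla J(y)}u .
\]
Then $W=(1+O(\beta))H$.

An \textbf{orbit} is a nonzero solution of $\ddot x=-\nabla J(x)$.
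Along an orbit we write $u=\dot x$ and $g=\nabla J(x)$.
The energy $H=J(x)+\frac12\|u\|^2$ is constant.
A bar denotes the average over the time interval $[0,T]$.
Define
\[
\Sigma(g,u)=E\ip u{(Q-I)g}^2,\qquad
\Gamma_T(p)=(s-1-2\nu)\frac{\av{\|g\|^2}}H-(1-p)\frac{\av{\Sigma(g,u)}}{H^2}.
\]
Replacing $J$ by $J(r\,\cdot)/r^2$ preserves $L$, $m$ and $V$.
So in uniform estimates we may assume that $H=1$.

\begin{lemma}\label{lem:moment}
Fix $T>0$ and let $n=\lceil T/\beta\rceil$.
If $\mu_t\equiv1$, then as $\beta\to0$, uniformly in $X_0\ne0$ and $p\in[-1,1]$,
\[
E\big[W(X_n)^p\big]
=W(X_0)^p\big(1+\tfrac12p\beta T\,\Gamma_T(p)+O(\beta^{4/3})\big).
\]
Here $\Gamma_T$ is evaluated on the orbit that starts from $(y_0,u_0)$.
\end{lemma}

\begin{proof}
Assume $H(X_0)=1$, and write $W_t=W(X_t)$ and $h=h_{t+1}$.
The iteration is
\begin{equation}\label{eq:scaled}
u_{t+1}=u_t-\beta h,\qquad
y_{t+1}-y_t=\beta u_t-(1+\nu)\beta^2h=\beta u_{t+1}-\nu\beta^2h .
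\end{equation}
Each step changes $(y_t,u_t)$ by at most $C\beta$ times its norm.
So for $t\le n$, this norm and $W_t$ lie between two positive constants on every
sample path.

Up to terms $O(\beta^2)$, \eqref{eq:scaled} is the Euler scheme for the orbit plus
a martingale difference of size $O(\beta)$.
Thus the mean squared distance $d_t$ from $(y_t,u_t)$ to the orbit at time $t\beta$
satisfies $d_{t+1}\le(1+C\beta)d_t+C\beta^2$.
Hence $d_t=O(\beta)$ for $t\le n$.

Expand $J(y_{t+1})-J(y_t)$ by the trapezoidal rule.
Pair $g_t$ with the first expression for $y_{t+1}-y_t$ in \eqref{eq:scaled}, and
$g_{t+1}$ with the second.
Since $g_{t+1}-g_t=O(\beta)$, this gives
\begin{equation}\label{eq:balance}
W_{t+1}-W_t=\beta\ip{u_t}{g_t-h}
+\tfrac{\beta^2}2\big(\|h\|^2-(1+2\nu)\ip{g_t}h\big)
+e(y_t,y_{t+1})+O(\beta^3).
\end{equation}
A single error $e(y_t,y_{t+1})$ can be of order $\beta^2$, but most are smaller.
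Let $k=\lceil\beta^{-1/3}\rceil$.
For $j\le k$ we have $y_{t+j}=y_t+j\beta u_t+O(k^2\beta^2)$.
By Items 2 and 3 of Lemma \ref{lem:trap}, any $k$ consecutive errors have absolute
sum $O(\beta^2+k^3\beta^3)=O(\beta^2)$.
So all $n$ errors have absolute sum $O(\beta^{4/3})$.

The first terms on the right side of \eqref{eq:balance} sum to a martingale $Z_n$
with increments $O(\beta)$.
Hence $E|Z_n|^3=O(\beta^{3/2})$ by Azuma's inequality, and $W_n-W_0=Z_n+O(\beta)$.
Using $d_t=O(\beta)$ to replace sums by integrals along the orbit, we obtain
\begin{align*}
E(W_n-W_0)&=\tfrac12\beta T(s-1-2\nu)\av{\|g\|^2}+O(\beta^{4/3}),\\
E(W_n-W_0)^2&=\beta T\,\av{\Sigma(g,u)}+O(\beta^{3/2}),\\
E|W_n-W_0|^3&=O(\beta^{3/2}).
\end{align*}
Taylor's formula for $W^p$ about $W_0=1+O(\beta)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:crit}
Fix $T$, and take infima and suprema over all orbits.
For all sufficiently small $\alpha$, the following hold.
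\begin{enumerate}
\item If $\sup\Gamma_T(1)<0$, then $E\|X_t\|^2\le Ce^{-ct}$.
If $\inf\Gamma_T(1)>0$, then $E\|X_t\|^2\ge ce^{ct}$.
\item If $\sup\Gamma_T(0)<0$, then $X_t\to0$ exponentially fast, almost surely.
\item If $\inf\Gamma_T(0)>0$, then the iterates explode almost surely.
Moreover, there are positive $p,c,\epsilon,n,t_0$ such that, for $t\ge t_0$,
\begin{equation}\label{eq:drift}
E_t\big[W(X_{t+n})^{-p}\big]\le(1-c)W(X_t)^{-p}.
\end{equation}
This remains true if arbitrary errors of norm at most $\epsilon\|X_t\|$ are added
to $h_{t+1},\dots,h_{t+n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with Item 3.
Since $|\Gamma_T(p)-\Gamma_T(0)|\le C|p|$, there is $p>0$ with $\inf\Gamma_T(-p)>0$.
For small $\alpha$, Lemma \ref{lem:moment} gives \eqref{eq:drift} for the
error-free iteration with momentum one.

Fix this $\alpha$, and hence $n$.
Then $W(X)$ is comparable to $\|X\|^2$, and
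$|W(X)-W(X')|\le C(\|X\|+\|X'\|)\|X-X'\|$.
Keep the same matrices $Q$, but allow momenta in $[1-\epsilon,1]$ and errors of
norm at most $\epsilon\|X_t\|$.
By Lipschitz continuity, $X_{t+n}$ moves by at most $C\epsilon\|X_t\|$.
By \eqref{eq:inj}, this changes $W(X_{t+n})$ by a factor $1+O(\epsilon)$.
So \eqref{eq:drift} persists, with a smaller $c$.

Along the times $t_j=t_0+jn$, the numbers $E\,W(X_{t_j})^{-p}$ are finite by
\eqref{eq:inj}, and decay geometrically.
Markov's inequality and the Borel-Cantelli lemma show that $\|X_{t_j}\|$ grows
exponentially almost surely.
The intermediate times are covered by \eqref{eq:inj}.

Item 2 follows in the same way, using $W^p$ with a small $p>0$.
For Item 1, use $W$ itself, with the inequality in the appropriate direction.
\end{proof}

We also need two bounds on orbits.
From now on $H=1$, and $o(1)$ refers to $T\to\infty$, uniformly over orbits.
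The quantity $\ip xu$ is bounded.
By (PL), its derivative satisfies
$2-2J-\ip xg\ge2-2\|g\|^2/m$.
Together with $J\ge\|g\|^2/(2L)$ and Jensen's inequality, this gives
\begin{equation}\label{eq:virial}
\av{\|g\|^2}\ge m-o(1),\qquad
\av{J\|g\|^2}\ge\frac1{2L}\Big(\av{\|g\|^2}\Big)^2 .
\end{equation}

\subsection{Convergence and Divergence in the Mean}

\begin{theorem}\label{thm:mean}
Suppose $s\ne1+2\nu$.
For all sufficiently small $\alpha$, the following hold.
\begin{enumerate}
\item If $s<1+2\nu$, then $J(\theta_t)\to0$ exponentially fast, both in the mean
and almost surely.
\item If $s>1+2\nu$, then $E[J(\theta_{t-1})+J(\theta_t)]\to\infty$ exponentially
fast.
\end{enumerate}
In particular, NAG with Bernoulli updating converges if $\rho>1/3$, and diverges
in the mean if $\rho<1/3$.
\end{theorem}

\begin{proof}
We have $\Gamma_T(1)=(s-1-2\nu)\av{\|g\|^2}$.
Apply \eqref{eq:virial} and Lemma \ref{lem:crit} with $T$ large.
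The almost sure statement follows from the Borel-Cantelli lemma.
\end{proof}

\subsection{Almost Sure Divergence}

Below, ``quadratic'' means $J(\theta)=\frac12\theta^\top A\theta$ with $A$ positive
definite.
We denote the eigenvalues of $A$ by $\omega_k^2$, and the largest squared entry of
its orthonormal eigenvectors by $\chi$.

\begin{theorem}\label{thm:as}
Consider NAG. In each case below, the conclusion holds for all sufficiently small
$\alpha$.
\begin{enumerate}
\item With SPSA, with or without a mask, the iterates explode almost surely if
(a) $d\ge7$, or (b) $J$ is convex and $d\ge5$, or (c) $J$ is quadratic and $d\ge4$.
\item With Bernoulli updating, the iterates explode almost surely if
(a) $J$ is convex and $1/\rho>1+8L/m$, or
(b) $J$ is quadratic and $\rho<1/5$, or
(c) $J$ is quadratic, the $\omega_k$ are linearly independent over the rationals,
and $1-3\rho>(1-\rho)\chi$.
\item Items 1(c) and 2(b) are sharp.
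For quadratic $J$, we have $\theta_t\to0$ almost surely
(a) with unmasked SPSA, if $d=3$ and no coordinate vector is an eigenvector of $A$;
(b) with Bernoulli updating, if $A$ is diagonal and $\rho>1/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:crit}, it suffices to show that
$\Gamma:=\Gamma_T(0)=(s-3)\av{\|g\|^2}-\av\Sigma$ has the appropriate sign and is
bounded away from zero, for large $T$.
Put
\[
R=\|g\|^2\|u\|^2+\ip gu^2,\qquad S=\sum_ig_i^2u_i^2 .
\]
Then $R-2S=\sum_{i<j}(g_iu_j+g_ju_i)^2\ge0$.
Direct computation gives $\Sigma=R-2S$ for SPSA, and $\Sigma=(s-1)S$ for Bernoulli
updating.

Adding a mask to SPSA increases $s$ by $(1/\rho-1)d$, and increases $\Sigma$ by
$(1/\rho-1)\|g\|^2\|u\|^2$.
Since $\|u\|^2\le2\le d$, this cannot decrease $\Gamma$.
So we may ignore the mask.

\emph{General $J$.}
Here $R\le2\|g\|^2\|u\|^2=4(1-J)\|g\|^2$.
For SPSA this gives $\Gamma\ge(d-7)\av{\|g\|^2}+4\av{J\|g\|^2}$.
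Item 1(a) follows from \eqref{eq:virial}.

\emph{Convex $J$.}
Along an orbit $\dot J=\ip gu$, and almost everywhere
$\ddot J=\ip{\dot g}{\dot x}-\|g\|^2\ge-\|g\|^2$.
Integration by parts gives $\av{\ip gu^2}\le\av{J\|g\|^2}+o(1)$.
Hence
\[
\av R\le2\av{\|g\|^2}-\av{J\|g\|^2}+o(1).
\]
For SPSA we get $\Gamma\ge(d-5)\av{\|g\|^2}+\av{J\|g\|^2}-o(1)$.
For Bernoulli updating, $S\le R/2$ gives
$\Gamma\ge\frac{s-1}2\av{J\|g\|^2}-2\av{\|g\|^2}-o(1)$.
Items 1(b) and 2(a) follow from \eqref{eq:virial}.

\emph{Quadratic $J$.}
In the eigenbasis, $g$ and $u$ have components
$\omega_k\sqrt{2H_k}\cos\phi_k$ and $-\sqrt{2H_k}\sin\phi_k$, where
$\dot\phi_k=\omega_k$ and $\sum H_k=1$.
All the averages are those of trigonometric polynomials with fixed frequencies.
So they converge uniformly as $T\to\infty$, to continuous functions on the compact
set of initial conditions.
It therefore suffices to find the strict sign of the limit of $\Gamma$ on each
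orbit. In the rest of the proof, bars denote these limits.

We have $\|g\|^2=\sum\omega_k^2H_k(1+\cos2\phi_k)$,
$\|u\|^2=\sum H_k(1-\cos2\phi_k)$, and
$\ip gu=-\sum\omega_kH_k\sin2\phi_k$. Thus
\[
\av R=\av{\|g\|^2}+\sum_{k,l}H_kH_l\Big(
\omega_k\omega_l\,\av{\sin2\phi_k\sin2\phi_l}
-\omega_k^2\,\av{\cos2\phi_k\cos2\phi_l}\Big)=\av{\|g\|^2},
\]
because the two averages in the parentheses vanish if $\omega_k\ne\omega_l$, and
are equal otherwise.

For SPSA, it follows that $\Gamma=(d-4)\av{\|g\|^2}+2\av S$.
A nonnegative trigonometric polynomial with mean zero vanishes identically.
So $\av S=0$ would make every $u_i^2$ constant, and then $g\equiv0$, which is
impossible. This proves Item 1(c).

If $d=3$, then $\Gamma=-\av\Sigma$.
If this vanishes, then $u_iu_j$ is constant for all $i\ne j$.
Each $u_i$ has mean zero, and hence has a zero, so $u_iu_j\equiv0$.
By analyticity, only one $u_i$ is not identically zero.
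The orbit then lies on a coordinate axis, which must be an eigendirection of $A$.
This proves Item 3(a).

For Bernoulli updating, $S\le R/2$ gives $\Gamma\ge\frac12(s-5)\av{\|g\|^2}$, with
equality when $d=1$.
This proves Item 2(b).
It also proves Item 3(b), since for diagonal $A$ each coordinate follows its own
one-dimensional iteration.

In Item 2(c), time averages equal expectations over independent uniform phases.
For such a phase, $\cos\phi\sin\phi$ has mean $0$, and $\cos^2\phi\sin^2\phi$ has
mean $1/8<1/4$.
Expanding the coordinates $g_i,u_i$ in the eigenbasis therefore gives
$\av{g_i^2u_i^2}\le\av{g_i^2}\;\av{u_i^2}\le\chi\,\av{g_i^2}$.
Hence $\Gamma\ge(s-3-(s-1)\chi)\av{\|g\|^2}>0$.
\end{proof}

Thus for diagonal $A$ and $1/5<\rho<1/3$, almost every path converges while the
mean error diverges.
When the eigenvectors are spread out, this gap closes, and
Theorem \ref{thm:acc} is seen to be sharp.

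\begin{corollary}\label{cor:third}
For every $\rho<1/3$, $L>0$ and $\alpha>0$, there is a quadratic with $\|A\|\le L$
on which NAG with Bernoulli updating explodes almost surely.
\end{corollary}

\begin{proof}
Apply Item 2(c), with the eigenvectors taken from a normalized Hadamard matrix of
large order $d$, so that $\chi=1/d$.
Multiplying $A$ by a small constant has the same effect as multiplying $\alpha$
by it.
\end{proof}

The next result needs neither (PL) nor (BV).

\begin{corollary}\label{cor:local}
Let $\nabla J$ be Lipschitz, and let $\theta^*$ be a stationary point at which the
Hessian exists and is positive definite.
Run NAG from $X_0\ne(\theta^*,\theta^*)$, using SPSA with $d\ge4$, or Bernoulli
updating with $\rho<1/5$.
Then $\Pr\{\theta_t\to\theta^*\}=0$ for all sufficiently small $\alpha$.
\end{corollary}

\begin{proof}
Take $\theta^*=0$, and define $W$ using the quadratic with $A=\nabla^2J(0)$.
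Since $\nabla J(y)-Ay=o(\|y\|)$, there is $r>0$ such that \eqref{eq:drift} holds
whenever $0<\|X_t\|\le r$.
By \eqref{eq:inj}, $X_t$ is never zero.
Also $W^{-p}$ is bounded below on this punctured ball.
So, given $X_t$ with $t\ge t_0$, the probability that
$X_t,X_{t+n},\dots,X_{t+jn}$ all lie in the ball is at most
$C(1-c)^jW(X_t)^{-p}$.
Hence the state lies outside the ball infinitely often, almost surely.
\end{proof}

Finally we allow biased estimates, with errors that grow polynomially.
This covers two-point SPSA with bounded measurement noise and polynomially
decaying increments.

\begin{corollary}\label{cor:err}
In Items 1 and 2 of Theorem \ref{thm:as}, suppose instead that
$\|h_{t+1}-Q_{t+1}g_t\|\le b(1+t)^k$ for some $b>0$ and $k\ge0$.
Then the iterates explode with probability at least $1-C(b/\|X_0\|)^{2p}$, where
$C,p>0$ do not depend on $b$ or $X_0$.
\end{corollary}

\begin{proof}
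Use the constants of \eqref{eq:drift}.
We may assume that $b/\|X_0\|$ is small.
Then $\|X_{t_0}\|$ is at least a constant times $\|X_0\|$, by \eqref{eq:inj} and
Lipschitz continuity.
Let $Y_j=(1-c)^{-j/2}W(X_{t_j})^{-p}$, where $t_j=t_0+jn$.
As long as $Y_j\le(Kb)^{-2p}$, we have
$W(X_{t_j})\ge K^2b^2(1-c)^{-j/(2p)}$.
For a large constant $K$, this makes the next $n$ errors smaller than
$\epsilon\|X_{t_j}\|$, and so $E_{t_j}Y_{j+1}\le Y_j$.
By the maximal inequality, $Y_j$ ever exceeds $(Kb)^{-2p}$ with probability at
most $(Kb)^{2p}E(Y_0)$.
Otherwise $\|X_{t_j}\|$ grows exponentially.
So does $\|X_t\|$, because $\|X_{t+1}\|\le C\|X_t\|+\alpha b(1+t)^k$.
\end{proof}

\section{Divergence for Arbitrary Step Sizes}\label{sec:all}

\subsection{Nesterov's Method on Convex Functions}

For convex functions, both (BV) and the restriction to small steps can be dropped,
at the price of replacing $3$ by $4$.

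\begin{theorem}\label{thm:four}
Suppose $J$ is convex and satisfies (S) and (PL).
Let $h_{t+1}$ be any square-integrable unbiased estimate with
$E_t\|h_{t+1}\|^2\ge s\|g_t\|^2$, where $s>4$.
For every $\alpha>0$ there is $\bar\mu<1$ such that, if $\liminf\mu_t>\bar\mu$,
then NAG satisfies $E\|X_t\|^2\ge ce^{ct}$.
The same $\bar\mu$ serves for all $\alpha$ in a compact subset of $(0,\infty)$.
\end{theorem}

\begin{proof}
Let $F_t=\alpha J(y_t)+\frac12\|w_t\|^2+\epsilon\ip{y_t}{w_t}$.
For small $\epsilon$ and $\mu_t\ge1/2$, this is comparable to each of
$\|g_t\|^2+\|w_t\|^2$ and $\|X_t\|^2$.
Drop the index $t$, and write $\mu=\mu_{t+1}$.
Convexity and \eqref{eq:nag} give
\begin{align*}
E_tJ(y_{t+1})&\ge J(y)+\mu\ip gw-(1+\mu)\alpha\|g\|^2,\\
E_t\|w_{t+1}\|^2&\ge\mu^2\big(\|w\|^2-2\alpha\ip gw+s\alpha^2\|g\|^2\big),\\
E_t\ip{y_{t+1}}{w_{t+1}}&\ge
\mu\big(\ip y{w-\alpha g}+\mu\|w\|^2-(1+2\mu)\alpha\ip gw\big).
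\end{align*}
Since $\|y\|\le\|g\|/m$, the difference $E_tF_{t+1}-F_t$ is at least
\[
(\tfrac s2-2)\alpha^2\|g\|^2
+\epsilon\big(\|w\|^2-3\alpha\|g\|\|w\|-\tfrac\alpha m\|g\|^2\big)
-C(1-\mu)(\|g\|^2+\|w\|^2).
\]
Choosing first $\epsilon$ and then $1-\bar\mu$ small, we get
$E_tF_{t+1}\ge(1+c)F_t$ for large $t$.

It remains to note that $X_t\ne0$ with positive probability for every $t$.
Indeed, suppose $X_t\ne0$.
If $\theta_t\ne0$, then $X_{t+1}\ne0$.
Otherwise $g_t\ne0$, so $\theta_{t+1}$ has positive conditional variance.
\end{proof}

This theorem bears on a claim in the zeroth-order literature.
Algorithm 2 of \cite{Yue} is NAG with Gaussian two-point estimates.
For the Hessian $\mathrm{diag}(1,1,1,\lambda)$, as $\lambda\to0$, its prescribed
step size has a positive limit and its momentum tends to one.
The first three coordinates satisfy the hypotheses above with $s=5$, whatever the
increment.
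So for small $\lambda$ the mean error is unbounded.
This conflicts with the linear rate stated in Theorem 3 of the arXiv version of
that paper.

\subsection{The Heavy Ball Method on Nonconvex Functions}

For SHB, the threshold in Theorem \ref{thm:mean} is $s=1$.
A different argument gives almost sure divergence, without (S), (PL), (BV) or a
small step size.

\begin{theorem}\label{thm:hb}
Suppose $J$ is $C^1$, and there are $m>0$ and a finite nonempty set $Z$ such that
\begin{equation}\label{eq:eb}
\|\nabla J(\theta)\|\ge m\,\mathrm{dist}(\theta,Z)\quad\text{for all }\theta\in\R^d .
\end{equation}
Suppose $h_{t+1}=Q_{t+1}g_t$, and that $Q-I$ is invertible for at least one
possible value of $Q$.
Then for every $\alpha>0$ there is $\bar\mu<1$ with the following property.
If $\liminf\mu_t>\bar\mu$, then for Lebesgue-almost every $X_0\in\R^{2d}$ the
iterates of SHB explode almost surely.
\end{theorem}

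Condition \eqref{eq:eb} holds for every $C^2$ function with nondegenerate stationary
points and $\liminf_{\|\theta\|\to\infty}\|\nabla J(\theta)\|/\|\theta\|>0$.
The condition on $Q$ holds for Bernoulli updating with any $\rho<1$, and for
single-coordinate updating and SPSA when $d\ge2$.
It also holds for full gradients with a random step size, that is, when $Q$ is a
nonconstant multiple of $I$.

\begin{proof}
The plan is to show that the density of the state decays exponentially in $L^2$.
It must then spread over an exponentially large volume.
Norms of functions and operators below refer to $L^2(\R^{2d})$.

One step of SHB is the bijection
\[
\Phi_{\mu,Q}(a,b)=\big(b,\ (1+\mu)b-\mu a-\alpha Q\nabla J(b)\big).
\]
It is a linear map followed by a shear, and it multiplies volumes by $\mu^d$.
So $U_{\mu,Q}f=\mu^{-d/2}f\circ\Phi_{\mu,Q}^{-1}$ is unitary.
Let $T_\mu=E\,U_{\mu,Q}$.
If $X_t$ has density $f_t$, then $f_{t+1}=\mu_t^{-d/2}T_{\mu_t}f_t$.
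We claim that
\begin{equation}\label{eq:gap}
\|T_{\mu'}T_\mu\|\le1-c\quad\text{for all }\mu,\mu'\in(0,1].
\end{equation}

Take $f$ with $\|f\|=1$, let $\varphi=T_\mu f$, and write
$\|T_{\mu'}\varphi\|^2=1-\epsilon^2$.
Then $1-\epsilon^2\le\|\varphi\|^2\le1$, and
\[
E\|U_{\mu,Q}f-\varphi\|^2\le\epsilon^2,\qquad
E\|U_{\mu',Q}\varphi-T_{\mu'}\varphi\|^2\le\epsilon^2 .
\]
Since $Q$ has finitely many values, for any two of them $Q,Q'$ the operators
$U_{\mu,Q}U_{\mu,Q'}^{-1}$ and $U_{\mu',Q}^{-1}U_{\mu',Q'}$ move $\varphi$ by at
most $C\epsilon$.
These operators are composition with the volume-preserving shears
\[
S_1(a,b)=(a,\ b+\alpha D\nabla J(a)),\qquad
S_2(a,b)=\Big(a+\frac\alpha{\mu'}D\nabla J(b),\ b\Big),
\]
where $D=Q-Q'$.
Composing shears of the same kind adds their matrices $D$.

Let $Q^\circ-I$ be invertible.
It equals $\sum_Q\Pr\{Q\}(Q^\circ-Q)$.
Approximating the probabilities by rationals and clearing denominators, we get an
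invertible matrix $D$ that is a finite sum of differences.
Fix this $D$. Then
\begin{equation}\label{eq:almost}
\|\varphi\circ S_i^k-\varphi\|\le Ck\epsilon,\qquad i=1,2,\quad k\ge1 .
\end{equation}

Let $r=\mathrm{dist}(\cdot,Z)$, and define
$\Omega_1=\{r(b)\le r(a)\}$ and $\Omega_2=\{r(a)\le r(b)\}$.
By \eqref{eq:eb}, $\|\alpha D\nabla J\|\ge\eta r$ for some $\eta>0$.
Suppose $a\notin Z$.
The points $b+k\alpha D\nabla J(a)$, $k\in\mathbb Z$, lie on a line with spacing at
least $\eta r(a)$.
So at most $N=|Z|\lceil1+2/\eta\rceil$ of them are within distance $r(a)$ of $Z$.
In other words, for almost every point, at most $N$ of its images under the
powers of $S_1$ lie in $\Omega_1$.
The same is true of $S_2$ and $\Omega_2$.
A change of variables now gives
\[
\sum_{k=1}^{16N}\big\|(\varphi\circ S_i^k)1_{\Omega_i}\big\|^2\le N\|\varphi\|^2\le N .
\]
So one of these norms is at most $1/4$.
By \eqref{eq:almost}, $\|\varphi1_{\Omega_i}\|\le\frac14+CN\epsilon$.
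Since $\Omega_1\cup\Omega_2=\R^{2d}$,
\[
\sqrt{1-\epsilon^2}\le\|\varphi\|\le\tfrac12+CN\epsilon .
\]
Thus $\epsilon$ is bounded below, which proves \eqref{eq:gap}.

Choose $\bar\mu<1$ with $\bar\mu^{-d}(1-c)<1$, and let $X_0$ be standard Gaussian.
By \eqref{eq:gap}, $\|f_t\|\le Ce^{-2d\gamma t}$ for some $\gamma>0$.
The Cauchy-Schwarz inequality gives
\[
\Pr\{\|X_t\|\le e^{\gamma t}\}\le Ce^{d\gamma t}\|f_t\|\le Ce^{-d\gamma t}.
\]
The Borel-Cantelli lemma and Fubini's theorem complete the proof.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

By \cite{TV}, block updating and gradient-free estimates preserve convergence when
the momentum is fixed and the steps decay suitably.
We have shown that, with a fixed step size and momentum tending to one, the outcome
is governed by a threshold.
Nesterov's method needs one third of the coordinates, and the Heavy Ball method
needs all of them.
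SPSA in high dimension is far beyond both limits, which accounts for the divergence
reported in \cite{TV}.
Theorem \ref{thm:mean} also shows what restores stability, namely a look-ahead
$\nu>(s-1)/2$.

Several questions remain open.
\begin{itemize}
\item Theorem \ref{thm:acc} does not cover $r=3$, and its step size depends on the
failure probability.
\item The noise in Theorem \ref{thm:two} does not come from block updating.
We do not know whether Bernoulli updating with $1/3<\rho\le1/2$ needs any
assumption on the Hessian.
\item Apart from Items 3(a) and 3(b) of Theorem \ref{thm:as}, the critical value
$s=3$ is not treated.
Nor do we know whether the dependence on $L/m$ in Item 2(a) can be removed.
\item The stalling of ADAM and RMSPROP, also reported in \cite{TV}, is not
addressed here.
\end{itemize}

\end{document}
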